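\documentclass[pre,amsmath,amssymb,10pt,nofootinbib]{revtex4}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{The limits of information criteria for global binary segmentation.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global binary segmentation generates a nested family of change-point models, from which an information criterion selects one. We ask how much can be gained by improving the criterion, for changes in the mean of $N$ independent Gaussian observations of unit variance. For every $\epsilon>0$ and infinitely many $N$, there is a signal with only three states for which the best model in the family, chosen with knowledge of the truth, has expected total squared error at least $N^{1-\epsilon}$. Exhaustive search achieves $O(\log N)$. The exponent $1$ becomes $1/2$ for bounded three-state signals and $1/(1+\alpha)$ for H\"older signals of order $\alpha\le1$. The stopping rule of Wiggins and LaMont attains all three exponents, so no criterion has a smaller worst-case exponent on these classes. The lower bounds come from a critical threshold at which segmentation of pure noise can make almost linearly many cuts in one region and leave another, of almost linear length, uncut.
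\end{abstract}

\maketitle

\section{Introduction}

Recovering the states of a system from a noisy record of its transitions is the subject of Change-Point Analysis \cite{Page}. A standard algorithm is binary segmentation \cite{Vostrikova,Venkatraman}. Its global form repeatedly adds the change point that most improves the fit, and leaves the number of states to be chosen. Wiggins and LaMont \cite{WL} make this choice with a Frequentist Information Criterion (FIC), designed to find the most predictive of the nested models. Their complexity is approximate, and they leave its exact description open.

The goal of this paper is to determine how much predictivity any refinement of the criterion could gain. We work with Gaussian states of unknown mean and unit variance, and compare FIC with an oracle that knows the truth and selects the best nested model for each dataset. We consider three classes: signals with at most three states, bounded signals with at most three states, and H\"older signals of order $\alpha\le1$. The worst-case expected loss of FIC is $O(N^\gamma\log N)$, with $\gamma=1$, $1/2$ and $1/(1+\alpha)$ respectively. Our main result is that the oracle's is at least $N^{\gamma-\epsilon}$, for every $\epsilon>0$ and infinitely many $N$. A penalized search over all segmentations has exponents $0$, $0$ and $1/(1+2\alpha)$ \cite{BM,Lebarbier}. The gap is therefore a property of the nested family, and no criterion can close it.

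It is well known that binary segmentation, stopped at a significance threshold, can miss a short state inside a long one. This motivated circular and wild binary segmentation \cite{Olshen,Fryzlewicz}. That observation does not limit an oracle, which may accept spurious cuts until the short state becomes visible. Since $M$ cuts leave segments of average length $N/M$, counting suggests only a loss of order $\min\{M,N/M\}\le\sqrt N$. To go further one must understand how unevenly the algorithm cuts pure noise at constant thresholds, far below significance.

Global binary segmentation is also the best-first growth of a regression tree \cite{CART} with one predictor. Miftachov and Rei{\ss} \cite{MR} compare early stopping with an oracle on this path. Our lower bounds concern the best model on the path itself. Xu, Cai and Tan \cite{XCT} show, for random designs, that threshold stopping is minimax up to logarithms for H\"older functions satisfying a sufficient impurity decrease condition. The closest lower bounds we know for greedy trees rely on many predictors \cite{TKB} or concern pointwise and uniform error \cite{CKY,XCT}. We know of no earlier polynomial gap in total squared error between the oracle on this path and exhaustive search in one dimension.

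The proof resamples bridges in the manner of Corwin and Hammond \cite{CH}, and defines a critical value by a finite-size criterion, as is customary in percolation. The theory of Brownian slow points \cite{Davis,GP} suggested that a constant critical threshold should exist, although we use none of its results.

\section{Preliminaries}

\noindent
We observe $X_i=\mu_i+\xi_i$ for $1\le i\le N$, where the $\xi_i$ are independent standard normal variables. The {\it path} of the data is $S_t=X_1+\dots+X_t$, and {\it pure noise} means $\mu=0$. Times are integers, and the interval $[a,b]$ carries the observations $a+1,\dots,b$. The letter $C$ denotes positive constants that may depend on fixed parameters, but never on a length.

\head{Cross entropy and loss.} For a partition $\Pi$ into intervals, let $P_\Pi$ be the projection that averages over each interval. The maximum likelihood fit is $P_\Pi X$. Its cross entropy exceeds that of the true model by one half of the {\it loss}
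\begin{equation}
\Loss(\Pi)\equiv\|P_\Pi X-\mu\|^2=\|\mu-P_\Pi\mu\|^2+\|P_\Pi\xi\|^2. \label{loss}
\end{equation}

\head{Binary segmentation.} Define
\begin{equation}
D_{p,q}S(t)\equiv S_t-\frac{q-t}{q-p}S_p-\frac{t-p}{q-p}S_q,\qquad
w_{a,b}(t)\equiv\sqrt{\frac{(t-a)(b-t)}{b-a}}.
\end{equation}
The restriction of $D_{a,b}S$ to $[a,b]$ is the {\it bridge} on $[a,b]$. For pure noise it is independent of the path outside $(a,b)$. The {\it gain} of $[a,b]$ is
\begin{equation}
g\equiv\max_{a<t<b}|D_{a,b}S(t)|/w_{a,b}(t),
\end{equation}
with $g=0$ if $b=a+1$. The {\it cut} is the leftmost maximizer, and its {\it sign} is that of $D_{a,b}S$ there. Cutting lowers the information, that is, the negative log-likelihood, by $g^2/2$.

The global algorithm starts from $\Pi_1=\{[0,N]\}$ and always cuts the cell of largest gain (the leftmost divisible one in a tie). This gives nested partitions $\Pi_1,\dots,\Pi_N$.

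For $u>0$, the {\it level-$u$ segmentation} of a root interval recursively cuts every cell whose gain exceeds $u$. The cells that arise, including the root, are {\it reached}, and those left uncut are {\it leaves}. The segmentation {\it enters} an interval if some reached cell has an endpoint in it. The level-$u$ leaves of $[0,N]$ form one of the $\Pi_n$, namely the first whose gains are all at most $u$.

\head{FIC and the oracle.} The global rule of Ref.~\cite{WL} accepts the step from $\Pi_{n-1}$ to $\Pi_n$ if $g^2/2>k_{G-}(n)$, and otherwise terminates. The nesting complexity $k_{G-}(n)$ is the expected largest squared gain among $n$ independent cells of pure noise of length $\lfloor N/(n-1)\rfloor$. We write $\Loss_{\rm FIC}$ for the resulting loss. The oracle loss is
\begin{equation}
\Loss_*\equiv\min_{1\le n\le N}\Loss(\Pi_n).
\end{equation}
It is a lower bound for every way of choosing $n$, including AIC, BIC, cross-validation and any data-dependent level $u$.

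\head{Geometry of a cut.} The graph of the path over a cell lies in the ellipse of vertical half-width $g\,w_{a,b}$ about its chord, and touches the boundary at the cut.

\head{Lemma 1.} {\it Let $[a,b]$ have gain $g$, and let $a\le p<t<q\le b$. Then
\begin{equation}
|D_{p,q}S(t)|\le 2g\sqrt{\min\{t-a,b-t\}}. \label{cut1}
\end{equation}
If $g>0$ and $t$ is the cut, with sign $\sigma$, then
\begin{eqnarray}
\sigma D_{p,q}S(t)&>&0, \label{cut2}\\
\sigma D_{a,q}S(t)&\ge&\frac g2\,\frac{q-t}{q-a}\sqrt{t-a}. \label{cut3}
\end{eqnarray}}

\pf The operator $D_{p,q}$ annihilates affine functions, so we may assume $S_a=S_b=0$. Then $|S|\le gw$ with $w=w_{a,b}$, and concavity of $w$ gives Eqn.~\ref{cut1}. At the cut $\sigma S_t=gw(t)$, so $\sigma D_{p,q}S(t)\ge gD_{p,q}w(t)$, which is positive by strict concavity. Finally put $s=t-a$ and $r=q-a$. Then $D_{a,q}w(t)=w(t)-\frac sr w(q)$. The squares of these two terms differ by $s(1-s/r)$, and the terms sum to at most $2\sqrt s$. \done

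\head{Buried points.} A point $(t,y)$ is {\it covered} by $S$ over a set $J$ of times if it lies strictly below one chord and strictly above another, both joining points of the graph of $S$ over $J$. By convexity, it then lies strictly inside the ellipse of every cell containing $J$.

We call $x$ {\it $(r,n)$-buried} if every $(t,y)$ with $|t-x|\le r$ and $|y-S_t|\le\sqrt r\log n$ is covered by $S$ over $\{s:r<|s-x|\le n\}$. In that case, changing the path on $[x-r,x+r]$ by at most $\sqrt r\log n$ changes neither the gain nor the cut of any cell containing $[x-n,x+n]$.

\head{Lemma 2.} {\it For pure noise, $1\le r\le n$ and $n\ge3$, a given $x$ fails to be $(r,n)$-buried with probability at most $C\sqrt{r/n}\,\log n$.}

\pf Put $\Lambda=\log n$. With probability $1-O(1/n)$ we have $|S_t-S_x|\le\Lambda\sqrt{|t-x|}$ whenever $|t-x|\le n$. The process $Y_s=\frac12(S_{x-s}+S_{x+s})-S_x$ is a Gaussian random walk. Embed it in a Brownian motion, which with probability $1-O(1/n)$ varies by less than $\Lambda$ on each unit interval up to time $n$. By the reflection principle, $Y_s\ge4\Lambda\sqrt r$ for some $s\le n$, except with probability $C\Lambda\sqrt{r/n}$.

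Such an $s$ is at least $16r$, and the chord from $x-s$ to $x+s$ has slope at most $\Lambda/\sqrt r$ in absolute value. For $|t-x|\le r$ this chord therefore exceeds $S_t$ by at least $2\Lambda\sqrt r$. A lower chord is found symmetrically. \done

\section{A critical level for binary segmentation}

\noindent
The data in a cell are conditioned by every earlier cut, so the recursion does not restart afresh. We first construct a configuration of the path that makes it restart, whatever the surrounding data. We then use it to compare different scales.

\head{Gates.} Fix $\kappa\ge1$ and put $K=1000\kappa$. The {\it window} of scale $L$ centered at $0$ is $W=[-7L,7L]$, and its enlargement is $W^+=[-14L,14L]$. Other centers are handled by translation.

Take integers $c\in[-3L,-2L]$ and $d\in[2L,3L]$. Let $T$ be the continuous function that vanishes on $[c,d]$ and has slopes $-2,\,1,\,-1,\,2$, in units of $K/\sqrt L$, on $[-7L,-6L]$, $[-6L,c]$, $[d,6L]$, $[6L,7L]$. Its graph is a plateau between two valleys. Put $R=D_{c,d}S-T$ on $W$. The path is a {\it gate} with {\it core} $[c,d]$ if
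\begin{align}
-\kappa\, w_{c,d}(t)\le R_t&<0 &&\text{for } c<t<d, \label{G1}\\
-\kappa\sqrt{c-t}\le R_t&<0 &&\text{for } -4L\le t<c, \label{G2}\\
|R_t-R_{-5L}|&\le\kappa\sqrt{|t+5L|} &&\text{for } -7L\le t\le-4L, \label{G3}
\end{align}
and the mirror images of Eqns.~\ref{G2} and \ref{G3} hold to the right of $d$.

This event, written $G_L$, depends only on the bridge $B$ on $W$. The core is unique, because it is the edge above $0$ of the least concave majorant of $S$ on $[-4L,4L]$. The conditions give $|R|\le4\kappa\sqrt L$. In units of $K\sqrt L$ we have $T(\pm6L)\in[-4,-3]$ and $T(\pm7L)\in[-2,-1]$. Hence
\begin{equation}
|B|\le4K\sqrt L,\qquad B(c)\ge\tfrac12K\sqrt L,\qquad B(-6L)\le-\tfrac12K\sqrt L. \label{peaks}
\end{equation}

\head{Lemma 3.} {\it For every $\delta>0$ and all sufficiently large $\kappa$, pure noise satisfies $\Prob(G_L)>0$ for all $L\ge1$ and $\Prob(G_L)\ge L^{-\delta}$ for all large $L$.}

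\smallskip\noindent
The proof is a random walk estimate, given in Appendix~\ref{AppTubes}. The next lemma is deterministic and places no condition on the data outside $W$.

\head{Lemma 4.} {\it Suppose that the root contains $W$, the path is a gate on $W$, and $u\le\kappa$. If the level-$u$ segmentation enters $W^+$, then it reaches the core.}

\pf Subtracting an affine function, we may assume $S=T+R$ on $W$. Call $[a,b]$ {\it admissible} if $a\le-5L$ or $a=c$, and also $b\ge5L$ or $b=d$. Consider an admissible cell other than the core, with gain $g$, cut $t$ and sign $\sigma$.

The cell contains $[-5L,d]$ or $[c,5L]$, say the former. We have $D_{-5L,d}S(c)\ge(\frac43K-8\kappa)\sqrt L\ge K\sqrt L$. By Eqn.~\ref{cut1}, $g>0$, and
\begin{equation}
g\ge K/(2\sqrt{17})>100\kappa\quad\text{if the cell has an endpoint in }W^+. \label{big}
\end{equation}
We claim that $t\notin(-5L,5L)\setminus\{c,d\}$. By symmetry there are two cases to exclude.

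{\it Case $c<t<d$.} Since $D_{c,d}S(t)<0$, Eqn.~\ref{cut2} forces $\sigma=-1$. If the cell contains $[-5L,5L]$, this contradicts $D_{-5L,5L}S(t)>0$. Otherwise, by symmetry, $a=c$ and $b\ge q\equiv5L$. Since $S_q<S_t$,
\[
-D_{c,q}S(t)=\frac{q-t}{q-c}(S_c-S_t)+\frac{t-c}{q-c}(S_q-S_t)\le\frac{q-t}{q-c}\,\kappa\sqrt{t-c}.
\]
Eqn.~\ref{cut3} gives $g\le2\kappa$, contradicting Eqn.~\ref{big}.

{\it Case $-5L<t<c$.} Here $a\le-5L$. For $-7L\le p\le-5L$, Eqns.~\ref{G2} and \ref{G3} give
\[
|R_t-R_p|\le3\kappa\sqrt{t-p},\qquad R_t\le2\kappa(c-t)/\sqrt L.
\]
Since $R_c=0$ and $t-p\le5L$, it follows that
\[
D_{p,c}R(t)\le8\kappa\,\frac{c-t}{c-p}\sqrt{t-p}.
\]

Suppose $\sigma=+1$. If $a\le-7L$, take $p=-7L$. Then $D_{p,c}T(t)=-3K\sqrt L\,\frac{c-t}{c-p}$, so $D_{p,c}S(t)<0$, contradicting Eqn.~\ref{cut2}. If $a>-7L$, take $p=a$. As $T$ is convex on $[-7L,c]$, we have $D_{a,c}S(t)\le D_{a,c}R(t)$. Eqn.~\ref{cut3} gives $g\le16\kappa$, contradicting Eqn.~\ref{big}.

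Suppose $\sigma=-1$. If $a\le-6L$, then $D_{-6L,d}S(t)\ge(\frac49K-8\kappa)\sqrt L>0$ contradicts Eqn.~\ref{cut2}. If $a>-6L$, put $S^*_s=S_s-K(s-c)/\sqrt L$. This equals $R_s$ on $[-6L,c]$, and $S^*_d<S^*_t$. Hence $-D_{a,d}S(t)\le\frac{d-t}{d-a}(R_a-R_t)$. Eqn.~\ref{cut3} gives $g\le6\kappa$, contradicting Eqn.~\ref{big}. The claim is proved.

Thus every admissible cell other than the core has an admissible child, and a chain of admissible cells leads from the root to the core. Consider the first member with an endpoint in $W^+$. Its predecessors contain $W^+$ in their interiors. None of them is a leaf, because the segmentation enters $W^+$. So this member is reached, and Eqn.~\ref{big} shows that the rest of the chain is reached too. \done

\head{Inserting a gate.} Call the path {\it calm} on $W$ if $|D_{-7L,7L}S|\le\kappa\sqrt L$ throughout $W^+$. By Kolmogorov's inequality, pure noise is calm with probability at least $0.99$, for every $L$, once $\kappa$ is large.

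\head{Lemma 5.} {\it Suppose that the root contains $W^+$ and that $S$ is calm on $W$. Let $S'$ be a gate on $W$ that agrees with $S$ outside the interior of $W$. If the level-$u$ segmentation of $S$ enters $W^+$, so does that of $S'$.}

\pf Join the peak and the trough of Eqn.~\ref{peaks} to the two ends of $W^+$. At times in $W$, these chords give the peak or trough weight at least $1/3$. Hence every $(t,S_t)$ with $t\in W$ is covered by $S'$ over $W^+$.

Take a cell that is reached for both paths and contains $W^+$ in its interior. Its gain $g$ for $S$ exceeds $u$. Let $t$ be its cut for $S$, and $g'$ its gain for $S'$. If $t\in W$, covering gives $g'>g$, so the cut for $S'$ lies where the paths differ, in $W$. If $t\notin W$, then $g'\ge g$ and the cut for $S'$ is either $t$ or in $W$. So either $S'$ is cut in $W^+$, or both paths are cut at the same time outside $W^+$. In the latter case repeat the argument on the child containing $W^+$. \done

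\head{Lowering the level.} Put $u_0=2^{-11}$. For pure noise and an interval $[a,b]$ of length $n$,
\begin{equation}
\Prob(g\le2u_0)\le Cn^{-8}. \label{small}
\end{equation}
Indeed, the variables $D_{a+2m,a+4m}S(a+3m)$, for powers of two $m\le n/4$, are independent and normal with variance $m/2$. By Eqn.~\ref{cut1} each must be at most $4u_0\sqrt{3m}$ in absolute value, which has probability at most $2^{-8}$.

We next show that a leaf survives a small decrease of the level at the cost of a small power of its length.

\head{Lemma 6.} {\it There is an absolute constant $C_0$ with the following property. Let $u_0\le u<u'$ and $\theta=(u'-u)/(u'-u_0)$. For pure noise and any interval $I$ of length $n$,
\[
\Prob(G_L,\ I\text{ is a level-$u$ leaf of the core})\ge n^{-C_0\theta}\,\Prob(G_L,\ I\text{ is a level-$u'$ leaf of the core}).
\]}

\pf A cell reached at level $u'$ is reached at level $u$, so the case $n=1$ is clear. Let $n\ge2$. Fix a core $[c,d]\supseteq I=[a,b]$, condition on the path outside $(a,b)$, and let $Z$ be the bridge on $I$. Let $E$ be the set of $Z$ for which the path is a gate with this core and $I$ is reached from the core at level $u'$. We may assume $E$ is not empty.

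On $E$, every ancestor of $I$ is cut outside $(a,b)$. By induction from the core, the ancestors and their gains are therefore the same for all $Z\in E$. Up to a null set, $E$ says that the graph over $I$ lies in their ellipses and in the half-ellipse of Eqn.~\ref{G1}. The closures of these convex sets contain both ends of the chord of $I$, and hence the whole chord. So, up to a null set,
\[
E=\{f^-\le Z\le f^+\}\quad\text{with}\quad f^-\le0\le f^+.
\]

Write $w=w_{a,b}$ and $\pi(v)=\Prob(E,\ |Z|\le vw)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\pi$ is log-concave.

To bound $\pi(u_0)$ we use the four functions theorem \cite{KR}: if nonnegative functions on $\mathbb R^m$ satisfy $f_1(y)f_2(z)\le f_3(y\vee z)f_4(y\wedge z)$, then $\int\! f_1\int\! f_2\le\int\! f_3\int\! f_4$. The bridge density $\varphi$, proportional to $\exp[-\frac12\sum(z_{t+1}-z_t)^2]$, satisfies $\varphi(y)\varphi(z)\le\varphi(y\vee z)\varphi(y\wedge z)$. Consequently $\Prob(A)\Prob(A')\le\Prob(A'')$ if $A''$ contains all $y\wedge z$ with $y\in A$ and $z\in A'$, and likewise for $\vee$.

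Take minima of $E$ with $\{0\le Z\le u_0w\}$. They lie in $E\cap\{Z\le u_0w\}$. Take maxima of this set with $\{-u_0w\le Z\le0\}$. They lie in $E\cap\{|Z|\le u_0w\}$. With Eqn.~\ref{tube3} of Appendix~\ref{AppTubes},
\[
\pi(u_0)\ge\Prob(E)\,\Prob(0\le Z\le u_0w)^2\ge n^{-C_0}\pi(u').
\]
Since $u=(1-\theta)u'+\theta u_0$, log-concavity gives $\pi(u)\ge n^{-C_0\theta}\pi(u')$. Integrate over the outside path and sum over the cores. \done

\head{Two outcomes at one level.} The following statement is the source of both main lower bounds.

\head{Proposition 7.} {\it Let $0<\epsilon<1/20$. There exist $\kappa$, a level $u\in[u_0,\kappa]$, and infinitely many $L$, each with an integer $|x|\le L/2$, for which the following holds. Put $r=\lfloor L^{1-2\epsilon}\rfloor$ and $V=[x-r,x+r]$. For pure noise on the window of scale $L$, each of these events has probability at least $L^{-2\epsilon}$.
\begin{itemize}
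\item The window is {\rm frozen}: for every $F$ that vanishes outside $V$ and has $|F|\le\sqrt r$, the path $S+F$ is a gate and $V$ lies in one level-$u$ leaf of its core.
\item The window is {\rm shattered}: $S$ is a gate and the level-$u$ segmentation of its core makes at least $L^{1-2\epsilon}$ cuts.
\end{itemize}}

\pf Put $\delta=\epsilon^2/2$. Choose $\kappa$ so that Lemma 3 applies and calmness has probability at least $0.99$. Write $p_L=\Prob(G_L)$ and $\ell=\lceil L^{1-\epsilon}\rceil$. Let $W_x$ be the window of scale $\ell$ centered at $x$. With $x$ uniform on the integers of $[-L/2,L/2]$, define
\[
e_L(u)\equiv\Prob(\text{the level-$u$ segmentation of the core enters }W_x^+\mid G_L).
\]
This is nonincreasing in $u$. By Eqn.~\ref{G1} the core has gain at most $\kappa$, so $e_L(\kappa)=0$ for large $L$. If $W_x^+$ is not entered, it lies in a leaf longer than $\sqrt L$. A union bound in Eqn.~\ref{small} therefore gives $1-e_L(2u_0)\le CL^{-2}/p_L\to0$. Hence
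\begin{equation}
u_c\equiv\sup\{u:\ e_L(u)\ge\tfrac12\text{ for all large }L\}
\end{equation}
lies in $[2u_0,\kappa]$. Choose $u_0\le u<u_c<u'$ so close together that $C_0\theta\le\delta$ in Lemma 6. Then $e_L(u)\ge\frac12$ for all large $L$, while $e_L(u')<\frac12$ for infinitely many $L$.

{\it Frozen windows.} Take a large $L$ with $e_L(u')<\frac12$. Sum Lemma 6 over the intervals $I$ that contain $W_x^+$ in their interior. At most one of them is a leaf, so
\[
\Prob(G_L,\ W_x^+\text{ is not entered at level }u)\ge\tfrac12(6L)^{-\delta}p_L\ge L^{-3\delta}.
\]
Fix an $x$ for which this bound holds. By Lemma 2, $x$ is $(r,\ell)$-buried except with probability $CL^{-\epsilon/2}\log L=o(L^{-3\delta})$. When both events occur, adding $F$ preserves Eqn.~\ref{G1}, by convexity. It also preserves the gains and cuts of the leaf containing $W_x^+$ and of its ancestors. The window is therefore frozen with probability at least $\frac12L^{-3\delta}\ge L^{-2\epsilon}$.

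{\it Shattered windows.} Let $\nu$ be the number of level-$u$ leaves of the core, with $\nu=0$ off $G_L$, and put $m(L)=\E\nu$. Let $E_x$ be the event that $G_L$ holds, $W_x^+$ is entered at level $u$, $S$ is calm on $W_x$, and $x$ is $(7\ell,L)$-buried.

Calmness at centers more than $28\ell$ apart is independent. By Chebyshev's inequality, at least nine tenths of the centers are calm, except with probability $C\ell/L$. Averaging over $x$, for all large $L$,
\[
\Prob(E_x)\ge\tfrac12p_L-\tfrac1{10}p_L-C\ell/L-CL^{-\epsilon/2}\log L\ge\tfrac14p_L.
\]

Form $S^x$ by replacing the bridge on $W_x$ with an independent copy. Then $S^x$ is again pure noise. Suppose that $E_x$ holds for $S$ and that the new bridge is a gate of scale $\ell$. By Eqn.~\ref{peaks} and calmness, $|S^x-S|\le5K\sqrt\ell\le\sqrt{7\ell}\log L$. Since $x$ is buried, $S^x$ is still a gate of scale $L$ with the same core. By Lemmas 5 and 4, the segmentation of that core reaches the core of the new gate.

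Let $\nu_x$ count those leaves among the $\nu$ that lie in $W_x$. The new bridge is independent of $E_x$, so $\E\nu_x\ge\Prob(E_x)\,m(\ell)$ for each $x$. There are at least $L$ centers, and each leaf is counted for at most $14\ell$ of them. Thus
\[
m(L)\ge\frac{Lp_L}{56\,\ell}\,m(\ell),\qquad\text{and so}\qquad
\frac{m(L)}{L^{1-\epsilon}}\ge\frac{(L/\ell)^\epsilon L^{-\delta}}{56}\cdot\frac{m(\ell)}{\ell^{1-\epsilon}}.
\]
The first factor on the right exceeds one for large $L$, because $\delta<\epsilon^2$. Also $m(L)\ge p_L>0$ for every $L$. Induction gives $m(L)\ge L^{1-\epsilon}/C$ for all $L$. Since $\nu\le6L$, the probability that $\nu>L^{1-2\epsilon}+1$ is at least $L^{-\epsilon}/C\ge L^{-2\epsilon}$ for large $L$. \done

\section{The relation between FIC and the best possible criterion}

\noindent
Let $\mathcal S$ be the class of signals $\mu$ that are constant on each of at most three consecutive intervals. Let $\mathcal B\subset\mathcal S$ consist of those with all $|\mu_i|\le1$. For $0<\alpha\le1$, let $\mathcal H_\alpha$ consist of the signals $\mu_i=\phi(i/N)$ with $|\phi(y)-\phi(z)|\le|y-z|^\alpha$ on $[0,1]$.

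\head{Theorem 1.} {\it For every $\eta>0$ there are infinitely many $N$ such that
\[
\sup_{\mu\in\mathcal S}\E\Loss_*\ge N^{1-\eta}\qquad\text{and}\qquad\sup_{\mu\in\mathcal B}\E\Loss_*\ge N^{1/2-\eta}.
\]}

\pf We begin with a deterministic bound. Suppose that, at level $u$, an interval $V$ lies in one leaf and $M$ cells on which $\mu$ is constant are cut. Let $\bar\mu_V$ be the mean of $\mu$ on $V$. Then
\begin{equation}
\Loss_*\ge\min\Big\{\sum_{i\text{ in }V}(\mu_i-\bar\mu_V)^2,\ u^2M\Big\}. \label{dich}
\end{equation}
Indeed, every model up to the level-$u$ partition is constant on $V$, which gives the first term. Every later model contains the $M$ cuts. Their normalized contrast vectors are orthonormal, are orthogonal to $\mu$, and lie in the range of the projection. The error vector has a component larger than $u$ in magnitude along each, which gives the second term.

Take $L$ from Proposition 7 and put $N=28L$. Use the two windows $[0,14L]$ and $[14L,28L]$, with $V$ in the first. The root has an endpoint in each, so Lemma 4 applies to both. Let $\mu$ equal $A>0$ on $m\le r$ consecutive observations in $V$ and vanish elsewhere, where $Am\le\sqrt r$. Let $\bar\mu$ equal $Am/(2r)$ on $V$ and vanish elsewhere. Then $\|\bar\mu\|^2\le\frac12$.

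Let $E$ be the event that, at level $u$, the interval $V$ lies in one leaf and at least $L^{1-2\epsilon}$ cells inside the second window are cut. The partial sums of $\mu-\bar\mu$ vanish outside $V$ and are bounded by $\sqrt r$. Under this signal, $E$ occurs whenever the noise makes the first window frozen and the second shattered. These events are independent, so $\Prob_{\mu-\bar\mu}(E)\ge L^{-4\epsilon}$. The Cauchy--Schwarz inequality, applied to the likelihood ratio, gives
\begin{equation}
\Prob_\mu(E)\ge e^{-\|\bar\mu\|^2}\,\Prob_{\mu-\bar\mu}(E)^2. \label{CS}
\end{equation}
By Eqn.~\ref{dich},
\[
\E\Loss_*\ge e^{-1/2}L^{-8\epsilon}\min\{\tfrac12A^2m,\ u_0^2L^{1-2\epsilon}\}.
\]
For $\mathcal S$ take $m=1$ and $A=\sqrt r$. For $\mathcal B$ take $A=1$ and $m=\lfloor\sqrt r\rfloor$. It suffices to choose $\epsilon<\eta/10$. \done

\head{A weaker bound for every sample size.} For all large $N$,
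\begin{equation}
\sup_{\mu\in\mathcal S}\E\Loss_*\ge\sqrt N/(C\log^2N). \label{everyN}
\end{equation}
To see this, put $n=\lceil\sqrt N\rceil$ and $M=\lfloor\sqrt N/10\rfloor$, and consider pure noise. A cell longer than $\sqrt N$ is available at each of the first $M$ steps. By Eqn.~\ref{small}, all $M$ gains exceed $2u_0$ with probability $1-o(1)$. By averaging, some fixed $x$ is farther than $n$ from these cuts and from both ends with probability at least $3/4$. For $r=\lfloor n/(C\log^2n)\rfloor$ it is $(r,n)$-buried with probability at least $9/10$.

Let $\mu$ be a single spike of height $\sqrt r$ in $V=[x-r,x+r]$. By Eqn.~\ref{CS}, with probability at least $1/7$ under $\mu$, the first $M$ cuts avoid $V$ and have gains above $2u_0$. Models up to $\Pi_{M+1}$ then have loss at least $r/2$. Later models have loss at least $\|P_{\Pi_{M+1}}\xi\|^2\ge(2u_0\sqrt M-1)^2$, because $\|P_{\Pi_{M+1}}\mu\|\le1$. This proves Eqn.~\ref{everyN}.

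\head{The loss of FIC.} The exponents in Theorem 1 are attained by the rule of Ref.~\cite{WL}. The proof is in Appendix~\ref{AppFIC}.

\head{Theorem 2.} {\it For all $N\ge2$, $\sup_\mu\E\Loss_{\rm FIC}\le CN^\gamma\log N$, where $\gamma=1$ on $\mathcal S$, $\gamma=1/2$ on $\mathcal B$, and $\gamma=1/(1+\alpha)$ on $\mathcal H_\alpha$.}

\section{Application to smooth signals}

\noindent
A smooth signal can use many windows at once. This gives a lower bound with high probability, for a function that does not depend on $N$.

\head{Theorem 3.} {\it Let $0<\alpha\le1$. There are a function $\phi$ with $|\phi(y)-\phi(z)|\le|y-z|^\alpha$ and sample sizes $N_j\to\infty$ such that, for $\mu_i=\phi(i/N_j)$ and every $\eta>0$,
\[
\Prob\big(\Loss_*\ge N_j^{1/(1+\alpha)-\eta}\big)\to1.
\]}

\pf At stage $j\ge1$ we define $\phi$ on $[2^{-j},2^{1-j}]$. Apply Proposition 7 with $\epsilon=1/(j+20)$, and take $L$ as large as needed below. Put $J=\lceil L^{3\epsilon}\rceil$ and $N=N_j=2^j\cdot56JL\le L^{1+4\epsilon}$. The times $[56JL,112JL]$ belonging to this stage split into $2J$ blocks, each a translate of $W^+$.

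A {\it tooth} of half-width $s$ is a symmetric triangle of base $2s/N$ and height $\frac12(s/N)^\alpha$, with vertices at sampling points. Its sampled values sum to $\frac12s(s/N)^\alpha$. In every block place a tooth of half-width $L$ on $[8L,10L]$, in coordinates centered on the block. This lies outside $W$. In $J$ of the blocks, also place in $V$ a row of $\lfloor r/(2s)\rfloor$ pairs of teeth, each pair one positive and one negative, of half-width
\[
s=\big\lfloor(N^\alpha\sqrt r)^{1/(1+\alpha)}\big\rfloor\le N^{3/4}=o(r).
\]
Let $\phi$ be the sum of the teeth of all stages. Each tooth has H\"older constant $\frac12$ and the teeth do not overlap, so $\phi$ has H\"older constant at most one.

The partial sums of a row vanish outside $V$ and are at most $\sqrt r$. Its sum of squares is at least
\[
r(s/N)^{2\alpha}/C\ge N^{1/(1+\alpha)}(r/N)^{3/2}/C\ge N^{1/(1+\alpha)-10\epsilon}.
\]
The wide tooth contributes at least $L^{1-4\epsilon}/6$ to $|D_{7L,10L}S(8L)|$. With probability tending to one as $L\to\infty$, the noise contributes at most $\sqrt N$ in every block. By Eqn.~\ref{cut1}, every cell containing a block then has gain above $\kappa$. So the level-$u$ segmentation enters every block.

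With probability at least $1-2(1-L^{-2\epsilon})^J$, the noise freezes some window that has a row and shatters some window that has none. Lemma 4 applies whatever $\phi$ is elsewhere, and Eqn.~\ref{dich} gives $\Loss_*\ge N^{1/(1+\alpha)-10\epsilon}$. Choose $L$ so that the total failure probability at stage $j$ is below $1/j$. \done

\section{Discussion}

On each of the three classes, Theorems 1--3 give
\begin{equation}
\limsup_{N\to\infty}\frac{\log\sup_\mu\E\Loss_*}{\log N}
=\limsup_{N\to\infty}\frac{\log\sup_\mu\E\Loss_{\rm FIC}}{\log N}=\gamma.
\end{equation}
An exact complexity, or even exact knowledge of the cross entropy of every nested model, would leave these exponents unchanged.

The family of models is what must change. Least squares over all partitions, with a penalty of $C\log N$ per state, has expected loss at most $C\min_\Pi\{\|\mu-P_\Pi\mu\|^2+|\Pi|\log N\}$ \cite{BM,Lebarbier}. This is $O(\log N)$ for three states, where the oracle has the same exponent as the model with one state per observation. For Lipschitz signals, the error per observation has exponent $-2/3$ under exhaustive search and $-1/2$ under the oracle.

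The results have four limitations. (i) The sharp lower bounds are proved along a sequence of sample sizes, because the definition of $u_c$ supplies frozen windows only at infinitely many scales. For every large $N$ we have proved only Eqn.~\ref{everyN}. (ii) Theorem 1 bounds an expectation, and the event behind it is only shown to have probability $N^{-O(\epsilon)}$. (iii) The constants are large, so the proofs say nothing quantitative about practical sample sizes. (iv) We treat one Gaussian mean per state and the global order of cuts. Pruning, and local segmentation with thresholds that vary between cells, select from larger families to which our bounds do not apply.

\appendix

\section{The probability of a gate}
\label{AppTubes}

\head{Walks between square-root boundaries.} There is a finite function $\lambda=\lambda(\kappa)$ of $\kappa>0$, tending to zero as $\kappa\to\infty$, such that a standard Gaussian walk $Y$ with $Y_0=0$ satisfies
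\begin{eqnarray}
\Prob(|Y_t|\le\kappa\sqrt t\ \text{ for }1\le t\le n)&\ge&n^{-\lambda}/C, \label{tube1}\\
\Prob(0<Y_t\le\kappa\sqrt t\ \text{ for }1\le t\le n)&\ge&n^{-1/2-\lambda}/C, \label{tube2}\\
\Prob(0<D_{0,n}Y(t)\le\kappa\, w_{0,n}(t)\ \text{ for }0<t<n)&\ge&n^{-1-\lambda}/C. \label{tube3}
\end{eqnarray}
Estimates of this kind are classical. We include a short proof.

Let $\mathbf b$ be a three-dimensional Brownian motion and $\rho(v)=\Prob(\sup_{s\le2}|\mathbf b_s|\le v)$. Then $\rho(v)>0$, and $\rho(v)\to1$ as $v\to\infty$. Symmetric convex events are positively correlated under a centered Gaussian measure \cite{Royen}. Applying this to the events $\{\sup_{s\le2^{j+1}}|\mathbf b_s|\le v2^{j/2}\}$ gives
\begin{equation}
\Prob\big(|\mathbf b_s|\le v\sqrt{\max\{s,1\}}\ \text{ for }s\le n\big)\ge\rho(v)^{1+\log_2n}. \label{ball}
\end{equation}
Taking one coordinate proves Eqn.~\ref{tube1}.

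For Eqn.~\ref{tube2}, require $Y_1=y\in[\kappa/4,\kappa/2]$ and embed the remaining steps in a Brownian motion. On paths that stay positive, its law has density $y/(\text{final value})$ with respect to that of the Bessel process $|y\mathbf e_1+\mathbf b_s|$ \cite{RY}. On the event in Eqn.~\ref{ball} with $v=\kappa/2$, that process stays below $\kappa\sqrt{s+1}$ and the density is at least $1/(4\sqrt n)$. This proves Eqn.~\ref{tube2}.

Both bounds persist, with a different $C$, under a drift of at most $M/\sqrt n$ per step that is constant on each of two consecutive blocks. On the events concerned, the likelihood ratio is at least $\exp(-3M\kappa-M^2/2)$.

For Eqn.~\ref{tube3}, let $n\ge2$, $\kappa'=\kappa/8$, $\beta=2\kappa'/\sqrt n$ and $m=\lfloor n/2\rfloor$. Impose the two independent events
\[
0<Y_t-\beta t\le\kappa'\sqrt t\quad(1\le t\le m),\qquad
0<Y_{n-s}-Y_n-\beta s\le\kappa'\sqrt s\quad(1\le s\le n-m).
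\]
Then $|Y_n|\le\beta+\kappa'\sqrt n\le\beta n$. For $t\le m$ this gives $0<D_{0,n}Y(t)\le5\kappa'\sqrt t\le\kappa\,w_{0,n}(t)$, and the other half is symmetric. Now apply Eqn.~\ref{tube2} with drift. The choice $\lambda(\kappa)=-2\log_2\rho(\kappa/16)$ serves for all three bounds.

\head{Proof of Lemma 3.} Fix $c$ and $d$. By Eqn.~\ref{tube3} and symmetry, Eqn.~\ref{G1} has probability at least $L^{-1-\lambda}/C$. Independently, $|S_d-S_c|\le\sqrt L$ with probability at least $1/C$.

Condition on such increments in the core. Follow $R$ from $c$ to $-4L$, from $-5L$ to $-4L$, from $-5L$ to $-7L$, and along the three mirror images. The increments form six independent walks with drifts of the permitted form. Two must satisfy the negative of Eqn.~\ref{tube2}, and four must satisfy Eqn.~\ref{tube1}. A gate with core $[c,d]$ thus has probability at least $L^{-2-7\lambda}/C$.

There are more than $L^2$ possible cores, and the corresponding events are disjoint. So $\Prob(G_L)\ge L^{-7\lambda}/C$, and it suffices to take $7\lambda(\kappa)<\delta$. \done

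\section{The upper bound for FIC}
\label{AppFIC}

\noindent
We prove Theorem 2. The complexity $k_{G-}(n)$ is the expected maximum of at most $2N$ variables with the $\chi^2_1$ distribution. For $n\le N/2$, at least $n$ of them are independent, so $k_{G-}(n)\ge(2-o(1))\log n$. Hence $k_{G-}(n)\le C\log N$ always, and for large $N$
\begin{equation}
2k_{G-}(n)\ge\tfrac32\log N\qquad(\sqrt N\le n\le N/2). \label{pen}
\end{equation}
When FIC terminates, all gains are at most $C\sqrt{\log N}$. Each residual is then at most $C\sqrt{N\log N}$, so
\begin{equation}
\Loss_{\rm FIC}\le2\|\xi\|^2+CN^2\log N. \label{crude}
\end{equation}
In particular we may assume that $N$ is large.

Put $\Lambda=4\sqrt{\log N}$. Let $\Omega$ be the event that both of the following hold:
\begin{itemize}
\item $|\sum_{p<i\le q}\xi_i|\le\Lambda\sqrt{q-p}$ for all $p<q$;
\item $\|P_\Pi\xi\|^2\le\frac98n\log N$ for every partition into $n\ge\sqrt N$ intervals.
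\end{itemize}
There are at most $(eN/n)^n\le(e\sqrt N)^n$ such partitions, and $\Prob(\chi^2_n\ge ny)\le(ye^{1-y})^{n/2}$ for $y>1$. Union bounds give $\Prob(\Omega^c)\le CN^{-6}$. By Eqn.~\ref{crude} and the Cauchy--Schwarz inequality, $\Omega^c$ contributes $O(1)$ to the expected loss. We work on $\Omega$, where the noise contributes at most $\sqrt2\Lambda\,w_{p,q}(t)$ to $|D_{p,q}S(t)|$.

\head{Bias.} Suppose all cells of $\Pi$ have gain at most $C\sqrt{\log N}$. Within each cell, the partial sums of $\mu-P_\Pi\mu$ are at most $\Delta=C\sqrt{N\log N}$. We claim that
\begin{equation}
\|\mu-P_\Pi\mu\|^2\le CN^\gamma\log N. \label{bias}
\end{equation}
Summation by parts bounds the left side by $\Delta$ times the total size of the jumps inside cells. On $\mathcal S$ there are at most two such jumps, each at most $4\Delta$. On $\mathcal B$ each is at most $2$.

On $\mathcal H_\alpha$, put $s=\lceil N^{(2\alpha+1)/(2\alpha+2)}\rceil$. Average over $s$ consecutive observations of a cell that include $i$, or over the whole cell if it is shorter. This gives $|(\mu-P_\Pi\mu)_i|\le(s/N)^\alpha+2\Delta/s$, and Eqn.~\ref{bias} follows.

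\head{Number of cells at a high level.} Let $\Pi_{n_0}$ be the level-$8\Lambda$ partition. Consider one of its cuts $t$, made in $[a,b]$, and assume by symmetry that $s=t-a\le b-t$. Eqn.~\ref{cut3} gives $|D_{a,a+2s}S(t)|>2\Lambda\sqrt s$. The signal contributes more than $\Lambda\sqrt s$ of this.

On $\mathcal H_\alpha$ the signal contributes at most $s(s/N)^\alpha$. So $s\ge N^{2\alpha/(1+2\alpha)}$, and $n_0\le N^{1/(1+2\alpha)}$. On $\mathcal S$ there must be a true change point in $(a,a+2s)$. The cut either falls on it or at least halves its distance to one end of its cell, so $n_0\le C\log N$. In every case $n_0\le CN^\gamma$.

\head{Termination.} Let $\gamma<1$, and suppose FIC reaches $n=\lceil C_1N^\gamma\rceil\le N/2$ states, where $C_1$ is a large constant. Put $n_1=\max\{n_0,\lceil\sqrt N\rceil\}\le n/10$. The squared gains of the steps from $\Pi_{n_1}$ to $\Pi_n$ sum to $\|(P_{\Pi_n}-P_{\Pi_{n_1}})X\|^2$. By Eqns.~\ref{pen} and \ref{bias},
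\[
\sqrt{1.35\,n\log N}\le\|P_{\Pi_n}\xi\|+\|\mu-P_{\Pi_{n_0}}\mu\|\le\big(\sqrt{9/8}+\sqrt{C/C_1}\big)\sqrt{n\log N}.
\]
This is false for large $C_1$. So FIC terminates with at most $CN^\gamma$ states, which also holds trivially for $\gamma=1$. Each state contributes at most $\Lambda^2$ to the second term of Eqn.~\ref{loss}, and Eqn.~\ref{bias} bounds the first. \done

\end{document}
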